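# HOW MANY LINEAR REGIONS DOES AN IDENTIFIABLE ReLU NETWORK NEED?

Claude

*Autonomous unpublished manuscript*

We ask how simple a function can be and still determine the weights of the deep ReLU network that implements it. Existing identifiability theorems tell the layers apart by finding places where one fold of the function bends at another. We show that no such places are needed, and we find how few linear regions suffice, ignoring null sets of parameters. For non-increasing widths and $n$ hidden units, the minimum is exactly $n+1$, at every depth. For hidden layers that are wider than the input and have at least three units, it is $M/(d_0+1)$ up to an additive error of $5n$, where $M$ is the number of weights and $d_0$ the input dimension. Both upper bounds hold on open sets of networks whose folds are pairwise disjoint hyperplanes, and uniqueness holds among all parameters of the architecture. The proof recovers the layers from algebraic relations between folds that never meet.

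## 1 INTRODUCTION

The function implemented by a ReLU network does not change if we permute the units of a hidden layer, or scale a unit's incoming parameters by a positive number and its outgoing weights by the inverse. A network is *identifiable* on a domain $\mathcal Z$ if every network of the same architecture that agrees with it on $\mathcal Z$ arises in this way.

Phuong & Lampert (2020) approached identifiability through the *fold-set*, the set of points where the function is not differentiable. Folds of later layers bend when they cross folds of earlier layers, and a *dependency graph* records these bends. Their networks have a well connected graph, from which the layers can be read off. They also draw a fold-set with too few crossings to reveal the layers (their Figure 2), and suggest that such networks may be hard to identify.

This raises a quantitative question: *how much geometry does identifiability require?* We measure geometry by the number of linear regions, that is, connected components of the complement of the fold-set.

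Throughout, $\mathcal Z\subseteq\mathbb R^{d_0}$ is nonempty, bounded, open and convex. The architecture is $(d_0,\dots,d_L)$ with $L\ge2$ and $d_L=1$. It has
$$n=\sum_{l=1}^{L-1}d_l\ \text{ hidden units},\qquad M=\sum_{l=1}^{L}d_ld_{l-1}\ \text{ weights},$$
and $n+1$ biases. Let $R^*$ be the least $R$ such that the identifiable networks with at most $R$ linear regions in $\mathcal Z$ do not form a Lebesgue null set.

**Theorem 1.** *If $d_0\ge d_1\ge\dots\ge d_{L-1}\ge2$, then $R^*=n+1$.*

**Theorem 2.** *If $d_l\ge\max\{3,d_0+1\}$ for every hidden layer $l$, then*
$$\frac{M}{d_0+1}<R^*\le\frac{M}{d_0+1}+5n .$$

In both theorems, the upper bound holds on a nonempty open set of identifiable networks whose fold-set is a union of hyperplanes that are *pairwise disjoint in $\mathcal Z$*. The dependency graph of such a network has no edges.

The function in Theorem 1 can even be implemented with a single hidden layer of $n+1$ units. Within its own architecture, it nevertheless determines all $L$ weight matrices. For hidden layers of a common width $w$, Theorem 2 gives $R^*=(L-2)w^2/(d_0+1)+O(Lw)$. So for deep, wide networks, global uniqueness costs no more regions, to leading order, than a count of parameters demands.

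Sections 3–5 introduce the tools and the two constructions, and Section 6 assembles them. Full proofs of the intermediate results are in the Appendix.

## 2 RELATED WORK

Fefferman (1994) showed that generic deep tanh networks are determined by their functions. For ReLU networks with non-increasing widths, Phuong & Lampert (2020) constructed networks that are identifiable among non-degenerate competitors. Rolnick & Kording (2020) recover parameters from intersections between folds of adjacent layers. Grigsby et al. (2023) produce such intersections whenever no hidden layer is narrower than the input. Bona-Pellissier et al. (2023) give other sufficient conditions, one of which forbids deeper folds to contain a whole hyperplane section of the domain.

The closest result is by Grillo & Montúfar (2026). They obtain an open set of parameters that are identifiable among all competitors, whenever the input and hidden widths are at least two. Gegenfurtner et al. (2026) describe the generic equivalence classes of three-layer bottleneck networks. The existence results above distinguish layers by the bending of folds, which does not occur in our networks. Much is known about the *largest* number of linear regions (Montúfar et al., 2014; Serra et al., 2018). We know of no earlier work on the smallest number compatible with identifiability.

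Several of our tools are borrowed. The count of $M+1$ effective parameters is the functional dimension bound of Grigsby et al. (2022). Path polynomials were used for identifiability by Stock & Gribonval (2023). Polynomial relations among a network's linear pieces are studied by Alexandr & Montúfar (2025) and Finkel et al. (2026). Passing genericity from one solution to another, and then recovering unknown combinatorics from algebraic relations, is a strategy from rigidity theory (Connelly, 2005; Gortler et al., 2019). The zigzagging unit in Section 5 resembles the one-dimensional construction of Serra et al. (2018).

## 3 ReLU NETWORKS

We write $\sigma$ for the ReLU, $h_{\boldsymbol\theta}$ for the function with parameters $\boldsymbol\theta$, $w_{uv}$ for the weight from $v$ to $u$, and $b_u$ for the bias of $u$. The last hidden layer is $m=L-1$.

**Pattern.** A *pattern* is a set $I$ of hidden units. It is *non-trivial* if it meets every hidden layer. Replace $\sigma$ by the identity on $I$ and by zero elsewhere. The pre-activation of a unit $u$ then becomes an affine function $\ell_u^I$ of the input, and the output becomes an affine function $A^I$.

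As a polynomial in the parameters and the input, $\ell^I_u$ is a sum of distinct monomials. There is one for each path that starts at an input coordinate or a bias and reaches $u$ through units of $I$. In particular, $b_u$ is the only bias in $\ell_u^I$ from the layer of $u$ or above.

Let $\delta_u^I$ be the sum of the weight products along paths from $u$ to the output through $I$. For $u\notin I$,
$$A^{I\cup\{u\}}-A^I=\delta_u^I\,\ell_u^I. \tag{1}$$

**Generic network.** A network is *generic* if its $M+n+1$ parameters are algebraically independent over $\mathbb Q$. Almost all networks are generic. For a generic network and non-trivial patterns, the following hold.

- **(G1)** A sum of weight products over a nonempty set of paths is nonzero. In particular, $\delta^I_u$, $\nabla\ell_u^I$ and $\nabla A^I$ are nonzero.
- **(G2)** Distinct patterns have distinct gradients $\nabla A^I$, because they have distinct sets of paths.
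- **(G3)** If $u\ne v$, then $\ell_u^I$ and $\ell_v^{I'}$ are not proportional. Indeed, the ratio would be a rational function of the weights, while one of $b_u,b_v$ occurs in only one of the two functions.

Both lower bounds come from counting degrees of freedom.

**Lemma 1.** *Outside a null set of parameters, every identifiable network with $R$ linear regions satisfies $R\ge n+1$ and $(d_0+1)R\ge M+1$.*

## 4 SLAB NETWORKS

We now describe networks whose folds follow one another without meeting.

**Slab network.** Suppose that hyperplanes $H_1,\dots,H_N$ are pairwise disjoint in $\mathcal Z$ and cut it into nonempty open *slabs* $Z_0,\dots,Z_N$, where $H_j$ separates $Z_0,\dots,Z_{j-1}$ from $Z_j,\dots,Z_N$. A network is a *slab network* with these *folds* if:

1. on each $Z_j$, no hidden pre-activation vanishes, and the active units form a non-trivial pattern $I_j$;
2. $I_{j-1}$ and $I_j$ differ in exactly one unit $u_j$.

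We say that $u_j$ *owns* $H_j$, and call $u_1\cdots u_N$ the network's *word*. Slab networks are transparent in the sense of Phuong & Lampert: each layer has an active unit at every input.

Write $A_j=A^{I_j}$. By (1), the *jump* at $H_j$ is
$$J_j:=A_j-A_{j-1}=e_j\ell_j,\qquad \ell_j:=\ell_{u_j}^{I_j},\quad e_j:=\pm\delta_{u_j}^{I_j}, \tag{2}$$
and $\ell_j$ vanishes on $H_j$. The function shows us the jumps. Our task is to recover their owners.

**Full network.** A generic slab network is *full* if the coefficients of $A_0,\dots,A_N$ generate a field of transcendence degree at least $M+1$ over $\mathbb Q$. Fullness leaves no room for a degenerate competitor.

**Lemma 2.** *Let $\boldsymbol\theta$ be full, and let $h_{\boldsymbol\eta}=h_{\boldsymbol\theta}$ on $\mathcal Z$. After positive scaling, $\boldsymbol\eta$ is a generic slab network with the same folds, and each of its hidden units owns a fold.*

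The next lemma replaces the edges of the dependency graph. It orders the layers of folds that do not meet.

**Lemma 3.** *In a generic slab network, suppose that $i<s<j$ and $J_i+J_j=cJ_s$ for some $c\in\mathbb R$. Then $u_i=u_j$, this unit lies in a higher layer than $u_s$, and $e_j=-e_i$.*

## 5 TWO WORDS

In both constructions, each hidden unit is declared *rising* or *falling*. The initial pattern $I_0$ consists of the falling units.

**Narrow word.** Assume the hypothesis of Theorem 1. Layer $l$ has one rising unit $a_l$, and $G_l$ is a list of its other units. The word is
$$a_1\,a_2\cdots a_m\;G_m\cdots G_2\,G_1 .$$
It has length $n$. Each unit owns one fold, called its *main fold*. The *window* $\mathcal Z^l$ is the part of $\mathcal Z$ from the slab just before $a_l$ to the slab just after $G_l$.

**Wide word.** Assume the hypothesis of Theorem 2. List the units of layer $l$ as $v_1,\dots,v_d$, where $d=d_l$. Name the last three $a_l,p_l,q_l$, and call $p_l$ the *marker*. Split the list into consecutive *groups* as follows:

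- $v_1,\dots,v_{d-3}$ are cut into runs of $d_0+1$ units, the last run possibly shorter;
- the two final groups are $\{a_l,p_l\}$ and $\{q_l\}$.

There are $k_l=2+\lceil (d_l-3)/(d_0+1)\rceil$ groups. The rising units are $a_l$ and the first unit of each run of length $d_0+1$. Thus every group has a falling unit, every group of size $d_0+1$ has exactly one rising unit, and every layer has at least $d_0$ falling units.

A *sweep* $S$ lists all units of layer $l+1$ once, in any order. For $l<m$, the block $B_l$ lists $v_1,\dots,v_d$, with a sweep after the last unit of each group and the single letter $p_{l+1}$ after every other unit. For example, if $d_0=1$ and $d_l=5$,
$$B_l=v_1\,p_{l+1}\,v_2\,S\;\;v_3\,p_{l+1}\,v_4\,S\;\;v_5\,S .$$
The block $B_m$ just lists the units of layer $m$ in order. A wide word is a word $B_mB_{m-1}\cdots B_1$. Since $k_l<3+d_l/(d_0+1)$, its length $N$ satisfies
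$$N+1=n+1+\sum_{l=1}^{m-1}\big(d_l+k_l(d_{l+1}-1)\big)\le\frac M{d_0+1}+5n. \tag{3}$$
The *main fold* of a unit of layer $l$ is its fold in $B_l$. The *window* $\mathcal Z^l$ runs from $Z_0$ to the slab just after $B_l$.

**Lemma 4.** *Under the respective hypotheses, there is a nonempty open set of slab networks with the narrow word, or with a wide word. They can be chosen to be slab networks with the same word on a fixed open polytope $\mathcal Z'\subseteq\mathcal Z$ as well.*

For the rest of this section, fix a generic slab network with one of these words. On $\mathcal Z^l$, the layers below $l$ have a constant pattern. So each unit $v$ of layer $l$ has an affine pre-activation $f_v$ there, which vanishes on its main fold. A unit $u$ of layer $l+1$ has pre-activation
$$\varphi_u=\sum_v w_{uv}\,\sigma(f_v)+b_u\qquad\text{on }\mathcal Z^l. \tag{4}$$

For the narrow word, the lower layers are fully active on $\mathcal Z^l$, so the $d_l$ gradients $\nabla f_v$ are linearly independent. For a wide word, each lower layer has at least $d_0$ active units, so the input to layer $l$ is an affine map of rank $d_0$. By genericity,
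$$\text{any $d_0+1$ of the functions }1,f_{v_1},\dots,f_{v_d}\text{ are linearly independent.} \tag{5}$$

Consider a wide word and $l<m$, and put $k=k_l$. For any function $\varphi=\sum_vw_v\sigma(f_v)+b$, let $\varphi[0]$ be its affine piece on $\mathcal Z^{l+1}$, and let $\varphi[j]$ be its affine piece during the $j$-th sweep of $B_l$. Let $Y_l$ be the vector space of all tuples $(\varphi[0],\dots,\varphi[k])$.

**Lemma 5.** *(a) The tuple $(\varphi[0],\dots,\varphi[k])$ determines the coefficients $w_v$ and $b$.*

*(b) Let $c_0,\dots,c_k\in\mathbb R$. If multiplying the $j$-th entry by $c_j$, for all $j$, maps $Y_l$ into itself, then $c_0=\dots=c_k$.*

Part (b) will stop a competitor from reassigning folds to different units between one sweep and the next. It is the reason for mixing rising and falling units.

**Lemma 6.** *A generic slab network with the narrow word or a wide word is full.*

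## 6 MAIN RESULT

Both upper bounds follow from one statement, proved in Appendix A.4.

**Proposition 1.** *A generic slab network with the narrow word or a wide word is identifiable.*

**Main proof idea.** By Lemmas 6 and 2, any competitor is itself a generic slab network, with an unknown word.

For the narrow word, the gradient on the last slab of $\mathcal Z^l$ is normal to the first fold of $\mathcal Z^l$. A competitor can reproduce this coincidence only by giving that fold to layer $l$ and switching off the rest of the layer along $G_l$.

For a wide word, each main fold of layer $l$ lies between two folds of the marker $p_{l+1}$, and Lemma 3 applies to the three. This fixes the layers of all main folds. Lemma 5 then fixes the owners of the remaining folds, and with them the weights.

**Proof of Theorems 1 and 2.** The lower bounds are Lemma 1. For the upper bounds, take an open ball $U$ of networks and a polytope $\mathcal Z'$ from Lemma 4.

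The set of parameters that are not identifiable on $\mathcal Z'$ has a first-order definition over the reals, so it is semialgebraic by the Tarski–Seidenberg theorem. By Proposition 1, applied on $\mathcal Z'$, it contains no generic point of $U$. A semialgebraic set with empty interior is nowhere dense. Hence $U$ has a nonempty open subset of networks that are identifiable on $\mathcal Z'$, and therefore on $\mathcal Z$.

Shrink this subset so that all jumps are nonzero. The fold-set is then exactly $\mathcal Z\cap\bigcup_jH_j$, and there are $N+1$ linear regions. This number is $n+1$ for the narrow word, and satisfies (3) for a wide word. $\square$

**Discussion of assumptions.** Boundedness of $\mathcal Z$ lets nearly parallel hyperplanes stay disjoint. On all of $\mathbb R^{d_0}$ with $d_0\ge2$, generic first-layer hyperplanes must cross. Convexity ensures that each slab is a single region, and is also used in Lemma 1. The null set in the definition of $R^*$ matters only for the lower bounds. No assumption is made on the competing network beyond its architecture.

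## 7 DISCUSSION & FUTURE WORK

A well connected dependency graph is one way for a function to reveal its layers, but it is not a necessary one. Disjoint flat folds can do so through the relations among their jumps, using as few regions as a count of parameters allows: exactly for non-increasing widths, and to leading order for deep, wide networks. Three questions remain.

- We have not determined $R^*$ for architectures that narrow below the input dimension and then widen again.
- The error term $5n$ in Theorem 2 is not optimised.
- Our networks use nearly parallel folds and weights of very different sizes, and we prove no stability estimate. Recovery from noisy values may require more regions, or crossings after all.

# A APPENDIX

| Statement | Proof |
|---|---|
| Lemma 1 | A.1 |
| Lemmas 2, 3 | A.2 |
| Lemmas 4, 5, 6 | A.3 |
| Proposition 1 | A.4 |

## A.1 LOWER BOUNDS

**Proof of Lemma 1.** The *open cell* of a pattern $I$ is the set of inputs where $\ell_u^I>0$ for $u\in I$ and $\ell^I_u<0$ for the other hidden units. The *closed cell* is defined by the weak inequalities. The closed cells cover the input space, and the network equals $A^I$ on the closed cell of $I$.

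Fix the weights and $I$. For each input, the map from hidden biases to $(\ell_u^I)_u$ is an affine bijection. Hence the biases for which the open cell meets $\mathcal Z$ form an open convex set. Its closure contains all biases for which the closed cell meets $\operatorname{cl}\mathcal Z$. Boundaries of convex sets are null. So, by Fubini's theorem, we may assume that $\boldsymbol\theta$ is generic and that, for each pattern, either the open cell meets $\mathcal Z$ or the closed cell misses $\operatorname{cl}\mathcal Z$.

Let $\mathcal I$ be the set of patterns of the first kind. The functions $A^I(\boldsymbol\theta)$, $I\in\mathcal I$, include at most $R$ distinct ones. By genericity, the same holds for the polynomials $A^I$. Thus the system
$$A^I(\boldsymbol\eta)=A^I(\boldsymbol\theta),\qquad I\in\mathcal I, \tag{6}$$
consists of at most $(d_0+1)R$ scalar equations, of which at most $R$ involve the biases.

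Let $\boldsymbol\eta$ be a solution near $\boldsymbol\theta$. By compactness, its closed cells outside $\mathcal I$ still miss $\mathcal Z$. So $h_{\boldsymbol\eta}$ is a continuous selection from the functions $A^I(\boldsymbol\theta)$, $I\in\mathcal I$. There are finitely many such selections, because the choice is constant on each region cut out by the hyperplanes where two distinct functions agree. Hence $h_{\boldsymbol\eta}=h_{\boldsymbol\theta}$ for all solutions sufficiently near $\boldsymbol\theta$.

Now let $\boldsymbol\theta$ be identifiable. If $R\le n$, then (6) has a line of solutions through $\boldsymbol\theta$ along which only the biases vary. But only finitely many permuted and scaled copies of $\boldsymbol\theta$ have the same weights as $\boldsymbol\theta$. So $R\ge n+1$.

The Jacobian of (6) attains its maximal rank at the generic point $\boldsymbol\theta$. By the constant rank theorem, the nearby solutions form a manifold of dimension at least $M+n+1-(d_0+1)R$. This manifold lies in finitely many scaling orbits, each of dimension $n$. So $(d_0+1)R\ge M+1$. $\square$

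## A.2 SLAB NETWORKS

**Proof of Lemma 2.** The slab $Z_j$ is covered by the finitely many affine subspaces $\{A^I(\boldsymbol\eta)=A_j\}$, so one of them is the whole space. Thus
$$\text{every $A_j$ equals $A^I(\boldsymbol\eta)$ for some pattern $I$.} \tag{7}$$
Property (7) is invariant under scaling. By fullness, it forces the entries of $\boldsymbol\eta$ to have transcendence degree at least $M+1$.

*No vector satisfying (7) has a zero entry.* Otherwise, choose for each hidden unit an incoming weight or bias other than that entry. Scale the chosen parameters into $\{-1,0,1\}$, layer by layer. At most $M$ entries then remain irrational, a contradiction.

*Genericity.* Scale all hidden biases to $\pm1$. The other $M+1$ entries must be algebraically independent. Now scale the units by $n$ positive numbers that are algebraically independent over these entries. The result is generic.

*Slab structure.* Off finitely many hyperplanes, no $\ell_u^I(\boldsymbol\eta)$ vanishes, and the pattern of $\boldsymbol\eta$ is locally constant. At such a point of $Z_j$, the pattern is non-trivial because $\nabla A_j\neq0$. By (G2), it is the same pattern $I'_j$ at all such points.

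By continuity, each hidden pre-activation equals $\ell_u^{I'_j}$ throughout $Z_j$. This function is non-constant and does not change sign on the open set $Z_j$, so it has no zero there. Since $J_j\ne0$, the patterns $I'_{j-1}$ and $I'_j$ differ. If they differ at $u$, then $\ell_u^{I_j'}$ vanishes on $H_j$. By (G3), there is only one such $u$.

*Every unit owns a fold.* If a unit is always inactive, set its bias to zero. If it is always active, set its bias to zero and compensate in the biases of the next layer. Either change preserves all $A^{I'_j}$, and so produces a vector that satisfies (7) and has a zero entry. $\square$

**Proof of Lemma 3.** We have $c\ne0$ because $H_i\ne H_j$. Comparing gradients shows that $c$ is a rational function of the weights. We may therefore compare the coefficients of each bias in
$$e_i\ell_i+e_j\ell_j=c\,e_s\ell_s. \tag{8}$$
It follows that any of $u_i,u_s,u_j$ lying in the highest of their layers occurs at least twice among them. If $u_s$ is not in that layer, then $u_i=u_j$, and the coefficient of this unit's bias gives $e_i+e_j=0$, as claimed. It remains to exclude two cases.

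*Case 1: $u_i=u_s=u_j=x$.* The coefficient of $b_x$ gives $ce_s=e_i+e_j$. So
$$e_i(\ell_i-\ell_s)=-e_j(\ell_j-\ell_s),$$
and by genericity this is an identity of polynomials. The factors $e_i,e_j$ share no variables with $\ell_i,\ell_s,\ell_j$. Hence $\ell_i-\ell_s$ and $\ell_j-\ell_s$ contain the same monomials. All coefficients of $\ell_i,\ell_s,\ell_j$ are $0$ or $1$, so $\ell_i=\ell_j$. This contradicts $H_i\ne H_j$.

*Case 2: $u_s$ equals exactly one of $u_i,u_j$, and the third unit is lower.* Reversing the order of the slabs if necessary, let $u_i=u_s=x$ and $u_j=y$. Now $ce_s=e_i$, and (8) becomes the polynomial identity
$$e_i\big(\ell_x^{I_i}-\ell_x^{I_s}\big)=-e_j\,\ell_y^{I_j}. \tag{9}$$

Consider the layers from that of $y$ up to the one just below $x$. If $I_i$ and $I_s$ differ at a unit $v$ of these layers, then $b_v$ occurs on the left of (9), which forces $v=y$. They must differ at $y$, since otherwise $b_y$ would cancel on the left.

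By non-triviality, both patterns then contain some unit $y'\ne y$ in the layer of $y$. No incoming weight of $y'$ occurs on the right of (9). So the paths through $y'$ cancel on the left, and $I_i,I_s$ agree on all layers below $y$.

Below $x$, the two patterns therefore differ only at $y$. The left side of (9) is thus a multiple of $\ell_y^{I_i}=\ell_y^{I_s}$, so this function has zero set $H_j$. It takes opposite signs on $Z_i$ and $Z_s$, because $y$ is active on exactly one of them. But both slabs lie on the same side of $H_j$, a contradiction. $\square$

## A.3 THE TWO WORDS

**Proof of Lemma 4.** Say that a network with scalar input $t$ *follows* a word on $[0,\gamma]$ if:

- its hidden pre-activations have finitely many zeros, all interior and all distinct;
- each zero is a sign change, and the zeros occur in the order of the word;
- the initial pattern is $I_0$, and all patterns are non-trivial.

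*Reduction to scalar input.* Compose such a network with an affine map from $\mathcal Z$ onto $(0,\gamma)$. This gives a slab network with parallel folds.

Under a small change of parameters, the hyperplanes $\{\ell_{u_j}^{I_j}=0\}$ still meet $\mathcal Z$, and remain disjoint and ordered in it. On the perturbed slab $Z_j$, the functions $\ell_u^{I_j}$ keep their signs. For the owners of the bounding folds this holds by definition, and for all other units it holds by compactness. By induction over the layers, these functions are the actual pre-activations. So the word persists. The same argument applies on an open polytope $\mathcal Z'\subseteq\mathcal Z$ that meets $Z_0$ and $Z_N$.

*Narrow word.* Choose times $t_v\in(0,\gamma)$ in the order of the word, and put $g_0(t)=t$. Suppose that $g_{l-1}$ is strictly increasing and is a linear combination of the outputs of layer $l-1$. Give each unit $v$ of layer $l$ the pre-activation $\pm(g_{l-1}(t)-g_{l-1}(t_v))$, with the plus sign only for $a_l$. Let $g_l$ be the output of $a_l$ minus the output of one unit $v\in G_l$. It is strictly increasing because $t_{a_l}<t_v$, so the construction continues.

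*Wide word.* By downward induction on $l$, we build a network with architecture $(1,d_l,\dots,d_L)$ that follows $B_m\cdots B_l$ on some interval $[0,\gamma]$. We keep the original numbering of the layers. Their pattern at $\gamma$, above layer $l$, is described by one strict inequality "$\,\cdots>0$" per hidden unit, affine in the output of layer $l$. We maintain the following property:

$(*)$ *Each of these inequalities has positive coefficients at $a_l$ and at $q_l$.*

For $l=m$, take pre-activations $t-t_v$ for rising units and $t_v-t$ for falling units, with increasing times $t_v$. Property $(*)$ is vacuous.

Now take the network for $l+1$, and let $\zeta(t)\in\mathbb R^{d_{l+1}}$ be its affine vector of first pre-activations. Let $\Omega$ be the open set of vectors $\mathbf x$ such that $\sigma(\mathbf x)$ is nonzero and satisfies the inequalities in $(*)$. It contains $\zeta(\gamma)$. Call the coordinates $a_{l+1},q_{l+1}$ *safe*.

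Increasing a safe coordinate preserves $\Omega$, and increasing it enough moves any bounded set into $\Omega$. Consequently, if a segment starts in $\Omega$, then increasing a safe coordinate of its other endpoint enough puts the whole segment in $\Omega$. Indeed, an initial part is in $\Omega$ by openness, and the rest is moved arbitrarily far.

*Step 1: a polygon in $\Omega$.* Write $d=d_l$. We choose vertices $\mathbf x_1,\dots,\mathbf x_d$, where $\mathbf x_i$ has the strict signs that the word prescribes for layer $l+1$ at the fold of $v_i$. Exactly one safe coordinate of each $\mathbf x_i$ is positive, and we are free to increase it.

Start with $\mathbf x_1=\zeta(\gamma)$. Choose $\mathbf x_2,\dots,\mathbf x_{d-2}$ in turn, so that the connecting segments lie in $\Omega$. Next choose $\mathbf x_d\in\Omega$. Finally, choose $\mathbf x_{d-1}$ with $|\mathbf x_{d-1}|>|\mathbf x_{d-2}|+|\mathbf x_d|$ in every coordinate, and put
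$$\Delta=\mathbf x_{d-1}-\mathbf x_{d-2}.$$
Both $\Delta$ and $\mathbf x_d+\Delta$ have the signs of $\mathbf x_{d-1}$. These are the signs prescribed at the end of $B_l$, because two sweeps follow $v_{d-1}$.

Increase the positive safe coordinate of $\mathbf x_{d-1}$ until the segments
$$[\mathbf x_{d-2},\mathbf x_{d-1}],\qquad[\mathbf x_d,\mathbf x_{d-1}],\qquad[\mathbf x_d,\mathbf x_d+\Delta]$$
lie in $\Omega$, and the linear parts of the inequalities in $(*)$ are positive at $\sigma(\Delta)$. All these conditions are open. So we may also assume that no two coordinates vanish at the same point of a segment.

*Step 2: a layer that traces the polygon.* Put $t_1=\gamma$ and $t_{i+1}=t_i+1$, except that $t_{d-1}=t_{d-2}+\tau$ for a small $\tau>0$. Let $\xi$ equal $\zeta$ up to $t_1$, interpolate the values $\xi(t_i)=\mathbf x_i$ linearly, and continue affinely after $t_d$. Call its successive slopes $\mu_0,\dots,\mu_d$, where the last one is defined by
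$$\mu_0+\sum_{v_i\text{ falling}}(\mu_i-\mu_{i-1})=0. \tag{10}$$

Give $v_i$ the pre-activation $t-t_i$ if it is rising and $t_i-t$ if it is falling, and give it outgoing weights $\mu_i-\mu_{i-1}$. The pre-activation vector of layer $l+1$ then has the same changes of slope as $\xi$. By (10), it also has the same initial slope. With suitable biases, it equals $\xi$.

Since $v_{d-2}$ rises while $v_{d-1}$ and $v_d$ fall, (10) gives $\mu_d=\mu_{d-2}+O(1)=\Delta/\tau+O(1)$ as $\tau\to0$. Take $t_d+\tau$ as the new endpoint. Then $\xi(t_d+\tau)\to\mathbf x_d+\Delta$. For small $\tau$, the curve $\xi$ therefore stays in $\Omega$ from $t_1$ to the endpoint, and has the required sign changes. Layer $l$ always has an active unit, because $a_l$ rises before $q_l$ falls. So the network follows $B_m\cdots B_l$.

Finally, $a_l$ and $q_l$ both have outgoing weights $\Delta/\tau+O(1)$. For small $\tau$, property $(*)$ holds for the units of layer $l+1$ by the signs of $\Delta$, and for higher units by the positivity at $\sigma(\Delta)$. $\square$

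**Proof of Lemma 5.** Let $\Gamma_1,\dots,\Gamma_k$ be the groups of layer $l$. Then
$$\varphi[j]-\varphi[j-1]=\sum_{v\in\Gamma_j}\pm w_vf_v, \tag{11}$$
with the plus sign for rising units. By (5), these differences determine all $w_v$, and then $\varphi[0]$ determines $b$. This proves (a).

For (b), subtract $c_0$ from every $c_j$, and suppose that $j\ge1$ is the first index with $c_j\neq0$. If $j<k$, let $\psi=\sigma(f_y)$ for a falling unit $y\in\Gamma_{j+1}$. If $j=k$, let $\psi=1$. In both cases $\psi[i]=0$ for $i>j$. By assumption, there is a $\varphi$ whose only nonzero entry is $\varphi[j]=c_j\psi[j]$.

Apply (11) to each group. Outside $\Gamma_j$, all weights of $\varphi$ vanish, except for $w_y$ when $j<k$. For $\Gamma_j$, equation (11) expresses a nonzero multiple of $f_y$ or of $1$ in terms of the $f_v$, $v\in\Gamma_j$. By (5), this requires $|\Gamma_j|=d_0+1$ and $w_v\ne0$ for all $v\in\Gamma_j$.

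Hence exactly one rising unit $x$ has a nonzero weight. During the last sweep only the rising units are active, so $\varphi[k]=w_xf_x+b$ is not constant. But $\varphi[k]$ equals $0$ or $c_k$, a contradiction. $\square$

**Proof of Lemma 6.** Let $K$ be the field generated by the coefficients of the $A_j$. Scale each hidden unit so that $e_j=\pm1$ at its main fold. We show that all scaled parameters lie in $K$. The original parameters then lie in an extension of $K$ by $n$ scaling factors, so $K$ has transcendence degree at least $M+1$.

By (2), every $f_v$ has coefficients in $K$. This gives the first layer, and the output weights are $\pm1$. Let $u$ be a unit of a hidden layer $l+1\geq 2$.

For the narrow word, $f_u=\sum_vw_{uv}f_v+b_u$ with the $\nabla f_v$ independent. So $w_{uv},b_u\in K$.

For a wide word, assume by downward induction that the weights above layer $l+1$ lie in $K$. Then so do the factors $e_j$ at the folds of $u$. By (2), all the pieces $\varphi_u[0],\dots,\varphi_u[k_l]$ have coefficients in $K$. The injective linear map in Lemma 5(a) is defined over $K$, so $w_{uv},b_u\in K$.

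In both cases, $A_0$ then gives the output bias. $\square$

## A.4 MAIN RESULT

**Proof of Proposition 1.** Let $\boldsymbol\theta$ be the given network, and let $h_{\boldsymbol\eta}=h_{\boldsymbol\theta}=h$. By Lemmas 6 and 2, we may assume that $\boldsymbol\eta$ is a generic slab network with the same folds, in which every hidden unit owns a fold. Primes denote quantities of $\boldsymbol\eta$. Windows, blocks and main folds always refer to $\boldsymbol\theta$.

**Narrow word.** There are $n$ folds, so each hidden unit of $\boldsymbol\eta$ owns exactly one. We show by induction on $l$ that layer $l$ owns the same folds in both networks, with the same active sides.

Assume this for the layers below $l$. Then the layer-$l$ units of $\boldsymbol\eta$ have affine pre-activations on $\mathcal Z^l$, say with gradients $\mathbf g_1,\dots,\mathbf g_{d_l}$, and each switches once in $\mathcal Z^l$. On each slab of the window, $\nabla h$ is a combination of the $\mathbf g_i$ of the active units. By (G1), all its coefficients are nonzero.

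Consider the last $d_l$ slabs of $\mathcal Z^l$. The differences of $\nabla h$ between consecutive ones are nonzero multiples of the $\nabla f_v$, $v\in G_l$. On the last slab, $\nabla h$ is a nonzero multiple of $\nabla f_{a_l}$. So the gradients on these slabs span a space of dimension $d_l$. It follows that the $\mathbf g_i$ are independent, and that each layer-$l$ unit of $\boldsymbol\eta$ is active on at least one of these slabs.

Let $x$ be the unit of $\boldsymbol\eta$ that owns the first fold of the window. Suppose that $x$ lies above layer $l$. Then the normal $\nabla f_{a_l}$ is a combination, with nonzero coefficients, of the $\mathbf g_i$ active at that fold. Since it is parallel to $\nabla h$ on the last slab, the same layer-$l$ units are active in both places. But each of them switches once in between, a contradiction.

So $x$ lies in layer $l$. By the same parallelism, it is the only active unit of that layer on the last slab. The other $d_l-1$ units must then switch off at the folds of $G_l$. This completes the induction.

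After permutation and positive scaling, $f'_v=f_v$ for every hidden unit. On the middle slab all units are active. There, for every unit $u$ above the first layer, including the output,
$$\sum_vw_{uv}f_v+b_u=\sum_vw'_{uv}f_v+b'_u .$$
Independence of the $\nabla f_v$ within each layer gives $\boldsymbol\eta=\boldsymbol\theta$.

**Wide word.** We proceed in three steps.

*Step 1: the layers of the main folds.* Fix $l<m$ and write $p=p_{l+1}$. In $\boldsymbol\theta$, the marker $p$ owns one fold in each of the $d_l+1$ parts into which the main folds of layer $l$ cut $\mathcal Z^l$.

The pattern above layer $l+1$ is the same at all these folds. This is vacuous if $l+1=m$. Otherwise, exactly two sweeps of layer $l+2$ follow the main fold of $p$, and nothing above layer $l+1$ switches in $B_l$.

Let $H_i,H_j$ be consecutive folds of $p$. Then $e_j=-e_i$. Between them, exactly one unit $v$ below $p$ switches, at its main fold $H_s$. Hence $J_i+J_j=\pm e_iw_{pv}f_v$ is a multiple of $J_s$. Applying Lemma 3 to $\boldsymbol\eta$ yields:

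(†) *One unit of $\boldsymbol\eta$ owns all folds of $p$. It lies above the owners of all main folds of layer $l$, and $e'_j=-e'_i$ at consecutive folds of $p$.*

By downward induction from $l=m$, the main folds of layer $l$ are therefore owned in $\boldsymbol\eta$ by layers at most $l$.

Now argue upward. Suppose that no unit of $\boldsymbol\eta$ below layer $l$ switches in $\mathcal Z^l$, which is vacuous for $l=1$. Then the $d_l$ main folds of layer $l$ are owned by layer $l$ of $\boldsymbol\eta$. The pre-activations of this layer are affine on $\mathcal Z^l$, so each unit switches at most once there. These folds thus account for all their switches in the window, and none occurs in $\mathcal Z^{l+1}$.

After permutation and positive scaling, we obtain $f'_v=\varepsilon_vf_v$ with $\varepsilon_v=\pm1$, for every hidden unit $v$. It remains to prove the following, by downward induction on $l$:

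$(\mathrm P_l)$ *The signs $\varepsilon_v$ of layer $l$ are $+1$, and the two networks have the same parameters in layers $l+1,\dots,L$.*

*Step 2: the signs.* If $l=m$, let $p$ denote the output unit, so that $\varphi'_p=\varphi_p$ on $\mathcal Z^l$.

If $l<m$, let $p=p_{l+1}$ and assume $(\mathrm P_{l+1})$. At the main fold of $p$ we have $\ell'_j=\ell_j$, and hence $e'_j=e_j$. By (†), $e'_j=e_j$ at every fold of $p$, so $\ell'_j=\ell_j$ there too. Both $\varphi_p$ and $\varphi'_p$ are affine on each of the $d_l+1$ parts of $\mathcal Z^l$, and each part contains a fold of $p$. So again $\varphi'_p=\varphi_p$ on $\mathcal Z^l$.

In either case,
$$\sum_vw'_{pv}\sigma(\varepsilon_vf_v)+b'_p=\sum_vw_{pv}\sigma(f_v)+b_p\qquad\text{on }\mathcal Z^l .$$
Use $\sigma(-f)=\sigma(f)-f$ and compare the changes of gradient at each main fold. This gives $w'_{pv}=w_{pv}$, and then
$$\sum_{v:\,\varepsilon_v=-1}w_{pv}\nabla f_v=0.$$
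The $w_{pv}$ are algebraically independent over the coefficients of the $f_v$, so the sum must be empty. Thus all $\varepsilon_v=1$, and $b'_p=b_p$. In particular, $(\mathrm P_m)$ holds.

*Step 3: the sweeps.* Let $l<m$. Let $F$ be the field generated by all parameters of $\boldsymbol\theta$ except the incoming weights and biases of layer $l+1$. The space $Y_l$ is defined over $F$.

Consider the fold that a unit $x$ of $\boldsymbol\theta$ owns in the $j$-th sweep of $B_l$. Its jump is a nonzero $F$-multiple of $\varphi_x[j]$. By Step 1, its owner in $\boldsymbol\eta$ lies in layer $l+1$ or higher. By $(\mathrm P_{l+1})$, the parameters of $\boldsymbol\eta$ above layer $l+1$ lie in $F$. Computing the same jump in $\boldsymbol\eta$ therefore gives
$$\varphi_x[j]=\sum_{u}c_{xu}(j)\,\varphi'_u[j]+c_x(j),\qquad c_{xu}(j),\,c_x(j)\in F, \tag{12}$$
where $u$ runs over layer $l+1$. By (G1), the coefficient $c_{xu}(j)$ is nonzero in two situations: when $u$ owns the fold in $\boldsymbol\eta$, and when $u$ is active at the fold in $\boldsymbol\eta$ and a higher unit owns it. Since $f'_x=f_x$, equation (12) also holds for $j=0$, with $(c_{xu}(0))$ the identity matrix and $c_x(0)=0$.

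By (12) and Lemma 5(a), the parameters $w_{xv},b_x$ of layer $l+1$ lie in the field generated over $F$ by the equally many parameters $w'_{uv},b'_u$. The former are algebraically independent over $F$, so the latter are too.

Apply to the tuple (12), $j=0,\dots,k_l$, any linear functional defined over $F$ that vanishes on $Y_l$. The left side gives zero. The right side gives an affine expression in the $w'_{uv},b'_u$ with coefficients in $F$, so all these coefficients vanish. This says that, for each $x$ and $u$, multiplication by $(c_{xu}(j))_j$ maps the tuples of $\sigma(f_v)$ and of $1$ into $Y_l$. These tuples span $Y_l$. By Lemma 5(b),
$$c_{xu}(j)=0\qquad\text{for all $j$ and all }u\ne x. \tag{13}$$

Suppose that the two networks disagree about the owner of some fold in $B_l$, and take the first such fold. By Step 1, it is neither a main fold of layer $l$ nor a fold of $p$. So it belongs to a sweep, say with owner $x$ in $\boldsymbol\theta$. By (13), its owner in $\boldsymbol\eta$ is not another unit of layer $l+1$, so that owner is higher.

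On the preceding slab, the two networks have the same pattern in layer $l+1$. This pattern contains some $u\ne x$, because the patterns of $\boldsymbol\theta$ on both sides of the fold are non-trivial. Then $c_{xu}(j)\neq0$, contradicting (13).

Hence the owners agree throughout $B_l$, and so do the factors $e_j$ at the folds of the sweeps. By (2), $\varphi'_x[j]=\varphi_x[j]$ for all $x$ and $j$. By Lemma 5(a), the parameters of layer $l+1$ agree, which proves $(\mathrm P_l)$.

Finally, $(\mathrm P_1)$ states that $\boldsymbol\eta=\boldsymbol\theta$. $\square$
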